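\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sine}{\mathsf{Sine}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\bY}{\mathbf Y}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks[2]
\title[Pointwise universality and fusion for Wigner matrices]{Pointwise universality and all-order fusion for Wigner matrices under a small-ball condition}
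\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60G55, 60E15}
\keywords{Wigner matrix, fusion asymptotics, pointwise universality, level repulsion, Brascamp--Lieb inequality}
\begin{document}

\begin{abstract}
We prove that, at a fixed bulk energy, the correlation functions of real symmetric and complex Hermitian Wigner matrices converge pointwise to those of $\Sine_\beta$, with a relative error that stays uniform at collisions. The entries must have all moments and satisfy one small-ball condition: the distribution functions of the convolution powers of the off-diagonal law are H\"older continuous with exponents tending to one. This condition holds for every bounded density and for some singular laws, including the Cantor distribution. For fixed $m$ and $s$ and large matrix size, the $m$-point function divided by the Vandermonde power is $C^s$ up to the collision set, on each closed Weyl chamber in the real case. It converges in $C^s$ on compact sets at a polynomial rate. Consequently the exact finite-size fusion coefficients of every fixed order are universal, and level repulsion holds with its sharp constant on arbitrarily small intervals. For real matrices with identically distributed entries, some H\"older continuity is necessary for these conclusions at the center of the spectrum. The proof uses a dimension-free determinant bound for bilinear phases and an extrapolation from small Gaussian perturbations.
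\end{abstract}
\maketitle

\section{Introduction and main results}

Fusion coefficients are derivatives of a correlation function on the set where it vanishes. Weak convergence of eigenvalue statistics says nothing about them. For an invariant ensemble one can work with the joint density, in which the Vandermonde factor is visible. A matrix with independent entries has no comparable formula, and its eigenvalues need not have a joint density at all. We show that, under a weak continuity assumption on the entries, its local correlations nevertheless factor exactly into a Vandermonde power and a regular function with a universal limit.

Let $\rho_\beta^{(m)}$ be the $m$-point function of $\Sine_\beta$ at intensity $1/(2\pi)$, and write
\begin{equation}\label{eq:g-beta}
 \rho_\beta^{(m)}(x)=|\Delta_m(x)|^\beta g_\beta^{(m)}(x),\qquad
 \Delta_m(x)=\prod_{i<j}(x_j-x_i).
\end{equation}
By the stochastic-zeta formula of Assiotis and Najnudel \cite{AN}, the function $g_\beta^{(m)}$ is continuous and strictly positive. Put $C_\beta^{(m)}=g_\beta^{(m)}(0)$. For a profile $a\in\R^m$ with $\sum_ia_i=0$, let $p_r=\sum_ia_i^r$. Extending \cite{FangSecond}, Fang \cite[Theorem 1.1]{FangFourth} proved that for $m\ge2$ and $m\beta>3$,
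\begin{equation}\label{eq:fang}
 g_\beta^{(m)}(\varepsilon a)/C_\beta^{(m)}
 =1-\kappa_2(a)\varepsilon^2+\kappa_4(a)\varepsilon^4+o(\varepsilon^4),
\end{equation}
where
\begin{align*}
 \kappa_2(a)&=\frac{\beta^2mp_2}{8(m\beta-1)(2m+1)},\\
 \kappa_4(a)&=\frac{\beta^4m\{(m(2m+3)\beta-6(m+1))p_2^2-2mp_4\}}
 {128(m\beta-1)(m\beta-3)(2m+1)(2m+3)((2m+1)\beta-2)}.
\end{align*}
Theorem 7.2 of the same paper uses determinantal kernels to show that these two coefficients are universal among unitary invariant ensembles with a $C^4$ confining potential, at regular bulk points. Here we treat Wigner matrices, in both symmetry classes and at all orders.

Let $\mu$ be a law on $\R$ with mean zero, variance one, and finite moments of all orders. The \emph{Wigner matrix} $H_N$ is the self-adjoint $N\times N$ matrix with entries
\[
 h_{ij}=\frac{\xi_{ij}}{\sqrt N}\quad(\beta=1),\qquad
 h_{ij}=\frac{\xi_{ij}+\mathrm i\xi'_{ij}}{\sqrt{2N}}\quad(\beta=2),\qquad i<j,
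\]
and $h_{ii}=\zeta_i/\sqrt N$. All these variables are independent, and $\xi_{ij},\xi'_{ij}$ have law $\mu$. The $\zeta_i$ have a fixed centered real law with positive variance and all moments. Our only continuity assumption concerns independent samples $\xi_1,\xi_2,\ldots$ of $\mu$: for every $\kappa>0$ there are $n$ and $C$ such that
\begin{equation}\label{eq:condition}
 \sup_{x\in\R}\Prob\bigl(|\xi_1+\cdots+\xi_n-x|\le r\bigr)\le Cr^{1-\kappa},
 \qquad 0<r\le1.
\end{equation}
This holds if $\mu$ has a density in $L^q$ for some $q>1$. It also holds for the standardized Cantor distribution; see Section~\ref{sec:examples}.

Fix $E\in(-2,2)$ and unfold the spectrum by setting
\begin{equation}\label{eq:unfold}
 \ell_N=\frac1{N\sqrt{4-E^2}},\qquad M=\frac{H_N-E}{\ell_N}.
\end{equation}
For a self-adjoint matrix $X$ with eigenvalues $\lambda_i$ and a function $F:\R^m\to\R$, put
\[
 \Psi_F(X)=\sum_{i_1,\ldots,i_m\text{ distinct}}F(\lambda_{i_1},\ldots,\lambda_{i_m}).
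\]
The $m$th correlation measure of $M$ is the functional $F\mapsto\E\Psi_F(M)$. Finally, define
\[
 \cW_L=\{x\in[-L,L]^m:x_1\le\cdots\le x_m\}\quad(\beta=1),\qquad
 \cW_L=[-L,L]^m\quad(\beta=2).
\]
Membership in $C^s(\cW_L)$ includes continuity of the derivatives up to the boundary.

\begin{theorem}[Pointwise universality through collisions]\label{thm:main}
Let $\beta\in\{1,2\}$ and assume \eqref{eq:condition}. Fix $E\in(-2,2)$, $L>0$, and integers $m\ge1$, $s\ge1$. There are $c>0$ and $N_0$ such that, for $N\ge N_0$, the $m$th correlation measure of $M$ has on $[-L,L]^m$ a density
\[
 \rho_N^{(m)}(x)=|\Delta_m(x)|^\beta g_N^{(m)}(x),
\]
with $g_N^{(m)}$ symmetric and continuous. Both $g_N^{(m)}$ and $g_\beta^{(m)}$ belong to $C^s(\cW_L)$, and
\begin{equation}\label{eq:main}
 \bigl\|g_N^{(m)}-g_\beta^{(m)}\bigr\|_{C^s(\cW_L)}\le N^{-c}.
\end{equation}
In particular, $\rho_N^{(m)}=(1+O(N^{-c}))\rho_\beta^{(m)}$ uniformly on $[-L,L]^m$. The gradient $\nabla g_N^{(m)}(0)$ is a multiple of $(1,\ldots,1)$.
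\end{theorem}

The theorem allows the collision limit to be taken at finite $N$. The exact collision amplitude and the normalized correlation are
\[
 A_N=g_N^{(m)}(0),\qquad R_N(\varepsilon;a)=g_N^{(m)}(\varepsilon a)/A_N .
\]

\begin{corollary}[Fusion coefficients of all orders]\label{cor:fusion}
Assume \eqref{eq:condition} and fix $E$, $m\ge2$ and $s\ge2$. There is $c>0$ such that, for large $N$, one has $A_N=C_\beta^{(m)}+O(N^{-c})$ and
\[
 R_N(\varepsilon;a)=1+\sum_{j=2}^sc_{j,N}(a)\varepsilon^j+O(\varepsilon^{s+1}),
 \qquad c_{j,N}(a)=c_j(a)+O(N^{-c}).
\]
Here $c_j(a)$ is the $j$th Taylor coefficient of $g_\beta^{(m)}(\varepsilon a)/C_\beta^{(m)}$ at $\varepsilon=0+$. The bounds are uniform in $N$, in $0\le\varepsilon\le1$, and in bounded centered profiles $a$. If $m\beta>3$, then
\begin{equation}\label{eq:fourth}
 R_N(\varepsilon;a)=1-\kappa_2(a)\varepsilon^2+\kappa_4(a)\varepsilon^4
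 +O(\varepsilon^5+N^{-c}\varepsilon^2).
\end{equation}
\end{corollary}
\begin{proof}
By symmetry we may order the coordinates of $a$. Apply Taylor's theorem and \eqref{eq:main} with $s+1$ derivatives. The linear term vanishes because $a$ is orthogonal to $\nabla g_N^{(m)}(0)$. For \eqref{eq:fourth}, take $s=4$ and use \eqref{eq:fang}.
\end{proof}

\begin{corollary}[Sharp repulsion at every scale]\label{cor:repulsion}
Assume \eqref{eq:condition} and fix $E$ and $m\ge1$. Let $\mathcal N_\varepsilon$ count the eigenvalues of $H_N$ in $[E,E+\varepsilon\ell_N]$. There is $c>0$ such that, for large $N$ and uniformly in all $0<\varepsilon\le1$,
\[
 \Prob(\mathcal N_\varepsilon\ge m)
 =\bigl(1+O(\varepsilon^2+N^{-c})\bigr)\,\varepsilon^{m+\beta\binom m2}\,
 \frac{C_\beta^{(m)}}{m!}\int_{[0,1]^m}|\Delta_m(x)|^\beta\dd x .
\]
\end{corollary}
\begin{proof}
The probability lies between $\E\binom{\mathcal N_\varepsilon}m-m\E\binom{\mathcal N_\varepsilon}{m+1}$ and $\E\binom{\mathcal N_\varepsilon}m$. By Theorem~\ref{thm:main} for $m+1$ points, the subtracted term has relative size $O(\varepsilon^{1+m\beta})$. Translation invariance and the last assertion of the theorem give $\nabla g_\beta^{(m)}(0)=0$. Hence $g_N^{(m)}=C_\beta^{(m)}+O(\varepsilon^2+N^{-c})$ on $[0,\varepsilon]^m$.
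\end{proof}

Fixed-energy universality against fixed test functions is known for Hermitian Wigner matrices \cite{EPRSY,TV} and in both symmetry classes \cite{BEYY,LSY}. Pointwise convergence is a stronger form of the Wigner--Dyson--Mehta conjecture, discussed in \cite{TV} and \cite[Section 1]{LSY}. It is false for discrete entries. The closest pointwise results of which we are aware concern $\beta=2$. Johansson \cite{Johansson} obtained kernel asymptotics when the matrix has a Gaussian component, and Maltsev and Schlein \cite{MS} treated the one-point function for sufficiently regular densities. For smooth densities, Erd\H os, Schlein and Yau \cite{ESY} proved the Hermitian upper bound $C\varepsilon^{m^2}$ corresponding to Corollary~\ref{cor:repulsion}. Real analogues with a loss of a small power of $N$ appear in \cite[Appendix B]{BEYY}. Bourgade \cite{Bourgade} and Zhang \cite{Zhang} reached certain polynomially small scales in their work on gaps. Theorem~\ref{thm:main} has no smallest scale, covers every number of points and derivatives, and does not require an entry density. It uses the weak convergence rate of \cite{LSY} as an input.

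The proof has three steps. Section~\ref{sec:gaussian} shows that adding Gaussian noise of variance $t$ to $M$ produces the Vandermonde factor, with a quotient whose derivatives are bounded by powers of $1/t$ and of a local eigenvalue count. Sections~\ref{sec:bilinear}--\ref{sec:removal} show that the correlation measure at $t=0$ can be extrapolated from $t,2t,\ldots,Jt$ with an error that is an arbitrarily high power of $t$, even against Lipschitz test functions. This holds for all $t$ below a small negative power of $N$. The reason is that the quadratic forms in a Schur complement smooth the corresponding principal block, however rough its own entries are. Section~\ref{sec:proof} interpolates between the two estimates and sums over dyadic scales. The extrapolation resembles the reverse heat flow of \cite{EPRSY}, but it does not differentiate the entry law.

\section{Notation and spectral inputs}\label{sec:inputs}

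Let $\cH_N$ be the real Euclidean space of self-adjoint matrices in the given symmetry class, with inner product $\tr XY$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the operator norm. Let $Z$ be a standard Gaussian vector in $\cH_N$, independent of $M$, and put
\[
 M_t=M+\sqrt t\,Z,\qquad 0\le t\le1,\qquad
 \gamma=\frac1{\ell_N\sqrt{\beta N}}\asymp\sqrt N .
\]
Call a real random variable \emph{admissible} if it is standard normal, or if up to sign it is the sum of a sample of $\mu$ and an independent centered normal variable of variance at most one. For large $N$, the real coordinates of the off-diagonal entries of $M_t/\gamma$ are admissible. Admissible variables have uniformly bounded moments and satisfy \eqref{eq:condition} uniformly. If $n$ samples lie within $r$ of $x$, their sum lies within $nr$ of $nx$. Thus there is $h_0>0$ such that every admissible $\xi$ satisfies
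\begin{equation}\label{eq:holder}
 \sup_x\Prob(|\xi-x|\le r)\le Cr^{h_0}.
\end{equation}

We use a resolution parameter $\Lambda\ge N$, which has no upper bound in terms of $N$. Constants may depend on the entry laws, on $E$, and on parameters declared fixed. They never depend on $N$, $\Lambda$ or $t$. The same convention applies to the threshold in ``for large $N$''.

\begin{proposition}[Known inputs]\label{prop:inputs}
\leavevmode
\begin{enumerate}
\item Fix $k\ge0$, $0<\epsilon<1/2$ and $D>0$. For large $N$ and $t\in[0,1]$, the eigenvalues $x_j$ and unit eigenvectors $u_j$ of a given principal submatrix of $M_t$ of size $N-k$ satisfy
\[
 \sum_j\frac1{1+|x_j|}\le N^\epsilon,\qquad
 \#\{j:|x_j|\le N^\epsilon\}\ge N^{\epsilon/2},\qquad
 \max_j\|u_j\|_\infty^2\le N^{-1+\epsilon}
\]
with probability at least $1-N^{-D}$.
\item Fix $m$ and $L$. There are $\kappa_0\in(0,1]$ and $r_0\ge1$ such that every smooth $F$ supported in $[-L,L]^m$ satisfies
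\[
 \Bigl|\E\Psi_F(M)-\int F\rho_\beta^{(m)}\Bigr|\le CN^{-\kappa_0}\|F\|_{C^{r_0}} .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Undo the change of variables \eqref{eq:unfold} and multiply by a scalar $1+O(N^{-1})$. The submatrix in (1) becomes a generalized Wigner matrix with uniform moment bounds. The first two estimates follow from eigenvalue rigidity, and the third is complete delocalization \cite{EYY,EKYY}.

For each fixed $F$, the error in (2) is $O(N^{-\kappa})$ for some $\kappa>0$. This is fixed-energy universality with a polynomial rate \cite[Theorem 2.2 and Section 2.2.1]{LSY}. That theorem compares a matrix having a small Gaussian component with the Gaussian ensemble. The local law verifies its hypotheses, and continuity of the matrix Ornstein--Uhlenbeck flow up to time $N^{-3/4}$ removes the component with a polynomially small error \cite[Chapter 15]{EY}. For the Gaussian ensembles themselves, the polynomial rate comes from the Plancherel--Rotach asymptotics of their kernels; see \cite[Chapter 7]{Forrester}.

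To obtain uniformity in $F$, consider for each integer $j\ge1$ the set of $F$ whose error is at most $jN^{-1/j}$ for all $N$. These sets are closed, convex and symmetric. They cover the Fr\'echet space of smooth functions supported in $[-L,L]^m$. By Baire's theorem one of them contains a neighborhood of zero, which gives (2).
\end{proof}

\section{Gaussian perturbations and the Vandermonde factor}\label{sec:gaussian}

For a finite real sequence $y$, put $\nu(y)=1+\sum_l(1+|y_l|)^{-1}$. For a self-adjoint matrix $X$, let $\nu(X)$ be this quantity for its spectrum. The estimates of this section depend on the dimension only through $\nu$.

\begin{lemma}[One-variable comparison]\label{lem:one-variable}
Fix $L>0$. For $0<t\le1$, $d\in\R$, and a finite real sequence $y$, let
\[
 f(z)=e^{-(z-d)^2/(2\beta t)}\prod_l(z-y_l).
\]
There is a number $r$, depending only on $L$, $t$ and $\nu(y)$, with $c(t/\nu(y))^3\le r\le1$ and the following property. For every $x\in[-L,L]$ there is an interval $J\subset[x-1,x+1]$ of length $r$ such that
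\[
 \sup_{z\in\C,\ |z-x|\le r}|f(z)|\le C\min_J|f| .
\]
The constants depend only on $L$.
\end{lemma}
\begin{proof}
Let $n=\lceil(L+3)\nu(y)/t\rceil$ and $r=1/(8n^3)$. On $|z-x|\le1$ write $f=\pm Pe^u$, where $P$ collects the factors with $|y_l-x|\le2$ and $u$ is analytic and real on the real axis. Then $\deg P\le n$ and $|u''|\le Cn$. Therefore
\[
 u(z)=u(x)+u'(x)(z-x)+O(1),\qquad |z-x|\le1/n.
\]
By reflection we may assume $u'(x)\ge0$. Put $J_0=[x+r,x+1/n]$. The supremum of $|e^u|$ on $|z-x|\le r$ is then at most $C\min_{J_0}e^u$.

Markov's polynomial inequality gives $\max_{J_0}|P^{(j)}|\le(4n^3)^j\max_{J_0}|P|$. Taylor expansion at $x+r$ shows that $|P(z)|\le e\max_{J_0}|P|$ for $|z-x|\le r$. The case $j=1$ also gives an interval $J\subset J_0$ of length $r$ on which $|P|\ge\frac12\max_{J_0}|P|$. Combining the estimates for $P$ and $e^u$ proves the lemma.
\end{proof}

\begin{proposition}[Regularity after a Gaussian perturbation]\label{prop:gaussian}
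Fix $m,s\ge1$ and $L>0$. Let $N\ge2m$ and $0<t\le1$. Let $Y\in\cH_N$ be independent of $Z$, and put $X=Y+\sqrt t\,Z$. The $m$th correlation measure of $X$ has density $|\Delta_m|^\beta g$, where $g$ is symmetric and
\[
 \|g\|_{C^s(\cW_L)}\le Ct^{-C_1}\,\E\,\nu(X)^{C_1}.
\]
The exponent $C_1$ depends only on $m$ and $s$. Moreover, $\nabla g(0)$ is a multiple of $(1,\ldots,1)$.
\end{proposition}
\begin{proof}
By conditioning, we may take $Y$ deterministic. By the Weyl integration formula, the randomly ordered eigenvalues have density $|\Delta_N(\lambda)|^\beta q(\lambda)$, where $q$ is symmetric and has the form
\[
 q(\lambda)=\int w(O)\prod_{i=1}^Ne^{-(\lambda_i-d_i(O))^2/(2t)}\dd O,
 \qquad d_i(O)=(O^*YO)_{ii},\quad w(O)>0.
\]
The integral is over the orthogonal or unitary group. For $x\in\R^k$ and $v\in\R^p$ with $k+p\le2m$, define
\[
 U_k(x;v)=\frac{N!}{(N-k)!}\int_{\R^{N-k}}
 \prod_{j,l}\sgn(v_j-y_l)\;q(x,y)\prod_{i,l}(x_i-y_l)^\beta\,
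 |\Delta_{N-k}(y)|^\beta\dd y .
\]
Then $g(x)=U_m(x;\varnothing)$ for $\beta=2$, and $g(x)=U_m(x;x)$ for $\beta=1$. All $x$-derivatives of $U_k$ exist and are jointly continuous in $(x,v)$.

We first bound those derivatives for $x\in[-L,L]^k$. For fixed $O$ and $y$, the integrand depends on $x$ through a product $\prod_if_i(x_i)^\beta$ of functions as in Lemma~\ref{lem:one-variable}. Let $J_1,\ldots,J_k$ be the corresponding intervals, all of length $r$. We have
\[
 \int_{J_1\times\cdots\times J_k}|\Delta_k|^\beta\ge cr^{k+\beta\binom k2}.
\]
Indeed, after rescaling the box to $[0,1]^k$, the polynomial $\Delta_k$ has a top-degree coefficient $r^{\binom k2}$, and norms on polynomials of bounded degree are equivalent. The lemma and Cauchy's estimate now give
\[
 \Bigl|\partial_x^\alpha\prod_if_i(x_i)^\beta\Bigr|
 \le C\Bigl(\frac{\nu(y)}t\Bigr)^{C'}
 \int_{[-L-1,L+1]^k}|\Delta_k(x')|^\beta\prod_i|f_i(x_i')|^\beta\dd x',
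\]
where $C'$ depends only on $k$ and $\alpha$. Integration over $O$ and $y$ restores the full eigenvalue density on the right. The number of $k$-tuples of eigenvalues in $[-L-1,L+1]$ is at most $C\nu(X)^k$. Hence, uniformly in $v$,
\begin{equation}\label{eq:U-bound}
 |\partial_x^\alpha U_k(x;v)|\le Ct^{-C'}\E\,\nu(X)^{C'+k}.
\end{equation}
This proves the required bound for $\beta=2$.

For $\beta=1$, we must also differentiate in $v$. As a function of $v_j$, the product of signs jumps at each $y_l$. By Fubini's theorem and symmetry in $y$, when the $v_j$ are distinct,
\begin{equation}\label{eq:U-recursion}
 \partial_{v_j}U_k(x;v)
 =2\prod_{j'\ne j}\sgn(v_{j'}-v_j)\prod_{i=1}^k(x_i-v_j)\;
 U_{k+1}\bigl((x,v_j);(v_{j'})_{j'\ne j}\bigr).
\end{equation}
Here we used $\sgn(v_j-y_l)|v_j-y_l|=v_j-y_l$. The signs in \eqref{eq:U-recursion} are constant on $v_1<\cdots<v_p$. Induction on $p$, using \eqref{eq:U-bound} for pure $x$-derivatives, bounds every mixed derivative in the same form when all coordinates lie in $[-L,L]$. This region is convex, so the derivatives extend continuously to its closure. Setting $v=x$ proves the bound for $\beta=1$.

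The right side of \eqref{eq:U-recursion} vanishes at $v=x$. In either symmetry class, $\nabla g(0)$ is therefore the gradient of $U_m$ in $x$ alone. Its coordinates are equal, because $U_m$ is symmetric in $x$.
\end{proof}

\section{A determinant bound for bilinear phases}\label{sec:bilinear}

For independent standard Gaussian vectors, $\E e^{\mathrm iy^{\mathsf T}Ty'}=\det(I+T^{\mathsf T}T)^{-1/2}$. We prove an upper bound of this form for bounded densities. The argument adapts the use of the Brascamp--Lieb inequality by Rudelson and Vershynin \cite{RV} for marginal densities.

\begin{lemma}[Determinant bound]\label{lem:determinant}
Let $y$ and $y'$ be real random vectors whose coordinates are jointly independent. Suppose that each coordinate is the difference of two independent copies of a variable with density at most $K$. There is an absolute constant $C_*$ such that every real matrix $T$ of the appropriate size satisfies
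\[
 \E e^{\mathrm iy^{\mathsf T}Ty'}\le
 \det\Bigl(I+\frac{T^{\mathsf T}T}{C_*^2K^4}\Bigr)^{-1/2}.
\]
\end{lemma}
\begin{proof}
By scaling, assume $K=1$. Let $p_j\le1$ be the density of $y_j'$, and let $\phi_i\ge0$ be the characteristic function of $y_i$. Plancherel's theorem gives $\int\phi_i\le2\pi$. We claim that
\begin{equation}\label{eq:phi-power}
 \int\phi_i^{1/c}\le C_0\sqrt c,\qquad 0<c\le1 .
\end{equation}
Following Hal\'asz \cite{Halasz}, put $S_u=\{s:1-\phi_i(s)\le u^2\}$. The function $\sqrt{1-\phi_i}$ is subadditive, because $1-\phi_i(s)=\frac12\E|1-e^{\mathrm isy_i}|^2$. The one-dimensional Brunn--Minkowski inequality therefore gives $j|S_u|\le|S_{ju}|$ for integers $j\ge1$. Since $|S_{1/2}|\le8\pi/3$, we obtain $|S_u|\le Cu$ for $u\le1/2$. Thus $\int_{S_{1/2}}e^{-(1-\phi_i)/c}\le C\sqrt c$. The complement of $S_{1/2}$ contributes at most $2\pi(3/4)^{1/c-1}$, and \eqref{eq:phi-power} follows.

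We use Ball's form of the Brascamp--Lieb inequality \cite{Ball}: if unit vectors $v_l$ and weights $c_l>0$ satisfy $\sum_lc_lv_lv_l^{\mathsf T}=I$, then nonnegative functions $f_l$ satisfy
\[
 \int\prod_lf_l(\langle v_l,z\rangle)^{c_l}\dd z\le\prod_l\Bigl(\int f_l\Bigr)^{c_l}.
\]
Put $C_*=\sqrt e\,C_0$ and $\Gamma=I+C_*^{-2}T^{\mathsf T}T$. Let $T_i$ be the nonzero rows of $T$. The vectors $\Gamma^{-1/2}e_j$ and $C_*^{-1}\Gamma^{-1/2}T_i$ have outer products summing to $I$. Denote their squared lengths by $c_j$ and $c_i'$. These lie in $(0,1]$, and taking traces gives $\sum_j(1-c_j)=\sum_ic_i'$. In
\[
 \E e^{\mathrm iy^{\mathsf T}Ty'}=\int\prod_jp_j(x_j)\prod_i\phi_i(\langle T_i,x\rangle)\dd x,
\]
substitute $x=\Gamma^{-1/2}z$. Apply the inequality to the functions $p_j(\sqrt{c_j}\,s)^{1/c_j}$ and $\phi_i(C_*\sqrt{c_i'}\,s)^{1/c_i'}$. Their integrals are at most $c_j^{-1/2}$ and $e^{-1/2}$, respectively. The expectation is consequently at most
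\[
 (\det\Gamma)^{-1/2}\prod_jc_j^{-c_j/2}\prod_ie^{-c_i'/2}\le(\det\Gamma)^{-1/2},
\]
where the last step uses $-c\log c\le1-c$.
\end{proof}

Write $\pi_R(T)$ for the product of the $R$ largest singular values of $T$.

\begin{proposition}[Decay from a bounded number of singular values]\label{prop:decay}
Assume \eqref{eq:condition} and fix $\tau,D_0,D>0$. There is an integer $R$ such that the following holds for large $\Lambda$. Let $y,y'$ each have at most $\Lambda^{D_0}$ coordinates, all independent and admissible. Suppose that the real matrix $T$ satisfies
\[
 \|T\|\le\Lambda^{D_0},\qquad \pi_R(T)\ge\Lambda^{\tau R}.
\]
Then, for arbitrary real measurable functions $f_1,f_2$,
\[
 \bigl|\E\exp\{\mathrm i(y^{\mathsf T}Ty'+f_1(y)+f_2(y'))\}\bigr|\le\Lambda^{-D}.
\]
\end{proposition}
\begin{proof}
Call the left side $\chi$, and write $\mathcal B(w,w')=\E e^{\mathrm iw^{\mathsf T}Tw'}$ for independent $w,w'$. Two applications of Cauchy--Schwarz, as in G\"otze's symmetrization \cite{Gotze}, give $\chi^4\le\mathcal B(\tilde y,\tilde y')$. A tilde denotes the difference of two independent copies.

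Take $n$ from \eqref{eq:condition} with $\kappa=\tau/(10D_0+5)$. Let $w,w'$ be sums of $n$ independent copies of $\tilde y,\tilde y'$. All these vectors have nonnegative characteristic functions. Jensen's inequality, used once in each argument, gives
\[
 \chi^{4n^2}\le\mathcal B(w,w').
\]

Put $r=\Lambda^{-2D_0-1}$, and let $z,z'$ be independent standard Gaussian vectors. Adding $rz$ to $w$ multiplies the nonnegative conditional expectation given $w'$ by $e^{-r^2|Tw'|^2/2}$. This factor is at least $1/2$ if every coordinate of $w'$ has modulus at most $\Lambda$. That event fails with probability $O(\Lambda^{-D'})$ for every $D'$. Repeating the argument in the second variable gives
\[
 \mathcal B(w,w')\le4\mathcal B(w+rz,w'+rz')+O(\Lambda^{-D'}).
\]
By \eqref{eq:condition}, Lemma~\ref{lem:determinant} applies on the right with $K=Cr^{-\kappa}=C\Lambda^{\tau/5}$. For large $\Lambda$ we obtain
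\[
 \chi^{4n^2}\le4\det(I+\Lambda^{-\tau}T^{\mathsf T}T)^{-1/2}+O(\Lambda^{-D'})
 \le4\Lambda^{-\tau R/2}+O(\Lambda^{-D'}).
\]
Choose $\tau R/2$ and $D'$ larger than $4n^2D$.
\end{proof}

\section{Rank estimates for rational functions of a minor}\label{sec:rank}

From now on we assume \eqref{eq:condition}. In this section $k$ is fixed, $M'$ is a principal submatrix of $M_t$ of size $N-k$, and $(x_j,u_j)$ are its eigenpairs. Exceptional events must have probability small in terms of $\Lambda$. Proposition~\ref{prop:inputs} is therefore useful only while $\Lambda$ is at most a power of $N$.

The first estimate follows the Schur complement method of \cite{ESY}.

\begin{lemma}[Bounded clusters]\label{lem:clusters}
Fix $0<\epsilon\le1$ and $D>0$, and put $\eta=\Lambda^{-\epsilon}$. There is an integer $n$ such that, for large $N$ and all $\Lambda\ge N$, the following holds with probability at least $1-\Lambda^{-D}$. Every interval of length $2\eta$ contains at most $n$ of the eigenvalues of $M'$ that lie in $[-1/\eta,1/\eta]$.
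\end{lemma}
\begin{proof}
It suffices to consider $O(\eta^{-2})$ intervals $J=[x-2\eta,x+2\eta]$. Suppose that $J$ contains more than $n$ eigenvalues, and put $z=x+2\mathrm i\eta$. Then $\operatorname{Im}\tr(M'-z)^{-1}\ge1/(4\eta)$, so $|((M'-z)^{-1})_{ii}|\ge1/(4\eta N)$ for some $i$.

Delete row and column $i$. Let $\gamma b$ be the off-diagonal part of the deleted column, and let $\Pi$ be the spectral projection of the remaining matrix onto $J$. It is independent of $b$, and it has rank at least $n$ by interlacing. Taking imaginary parts in the Schur complement formula gives
\[
 |((M'-z)^{-1})_{ii}|\le\frac{4\eta}{\gamma^2|\Pi b|^2}.
\]
Thus $|\Pi b|\le C\eta$. For a fixed projection of rank at least $n$, this event has probability at most
\[
 C\,\E e^{-|\Pi b|^2/(2\eta^2)}=C\,\E e^{\mathrm i\langle y,\Pi b\rangle/\eta},
\]
where $y$ is standard Gaussian and we use real coordinates. For $n$ large enough, Proposition~\ref{prop:decay} bounds the expectation by $\Lambda^{-D-4}$. A union bound over $i$ and $J$ completes the proof.
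\end{proof}

Fix an integer $q\ge1$, and fix $L>0$ and $\tau\in(0,1]$. Set
\begin{equation}\label{eq:eta}
 \epsilon_1=\frac\tau{40q},\qquad \epsilon_2=\frac{\epsilon_1}{100q},\qquad
 \eta=\begin{cases}\Lambda^{-\epsilon_1},&N\le\Lambda^{\epsilon_1/4},\\
 \Lambda^{-\epsilon_2},&N>\Lambda^{\epsilon_1/4}.\end{cases}
\end{equation}
Let $\mathcal F$ be the class of functions
\[
 f(x)=\frac{P(x)}{Q(x)}\,\mathbf 1\{\operatorname{dist}(x,Q^{-1}(0))>\eta\},
\]
where $Q$ is monic of degree $q$ with all zeros in $[-L,L]$, and $P$ is a complex polynomial of degree less than $q$ with some coefficient of modulus at least $\Lambda^\tau$.

\begin{proposition}[Off-diagonal rank]\label{prop:rank}
Fix also $R\ge1$ and $D>0$. For large $N$ and all $\Lambda\ge N$, the following holds with probability at least $1-\Lambda^{-D}$. For every $f\in\mathcal F$, the matrix $G=f(M')$ satisfies $\pi_R(G)\ge\Lambda^{\tau R/2}$. If $P$ is real, there are also disjoint index sets $I_1,I_2$ such that
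\[
 \pi_R(G_{I_1I_2})\ge\Lambda^{\tau R/2}.
\]
\end{proposition}
\begin{proof}
Divide $P$ by the largest modulus of its coefficients, and put $\delta=\Lambda^{-\tau/2}$. It suffices to prove both lower bounds with $\delta^R$ on the right. We work on the event of Lemma~\ref{lem:clusters}, with $D+1$ in place of $D$.

For large $\Lambda$, the normalized function satisfies
\begin{equation}\label{eq:f-upper}
 |f(x)|\le\frac{\eta^{-2q}}{1+|x|},\qquad x\in\R .
\end{equation}
For any $v\in\C$, the polynomial $P-vQ$ has a coefficient of modulus at least $c$. Indeed, its coefficient of degree $q$ is $-v$, and for small $v$ it is close to $P$. By Lagrange interpolation, the subset of $[-1/\eta,1/\eta]$ on which $|P-vQ|<c'\eta^{2q}$ cannot contain $q+1$ points at mutual distances at least $\eta$. This subset is therefore covered by $q$ intervals of length $2\eta$. Another $q$ such intervals cover the cutoff in the definition of $f$. Since $|Q|\le C\eta^{-q}$ on $[-1/\eta,1/\eta]$, we conclude that
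\begin{equation}\label{eq:f-spread}
 \#\{j:|x_j|\le1/\eta,\ |f(x_j)-v|<\eta^{4q}\}\le2qn,\qquad v\in\C .
\end{equation}
In each of the two cases below, $[-1/\eta,1/\eta]$ contains at least $R+2qn$ eigenvalues. Because $\eta^{4q}\ge\Lambda^{-\tau/10}$, the bound $\pi_R(G)\ge\delta^R$ then follows from \eqref{eq:f-spread} with $v=0$. It remains to treat the off-diagonal block for real $P$.

\smallskip
\emph{Case 1: $N>\Lambda^{\epsilon_1/4}$.}
Proposition~\ref{prop:inputs}(1), with $\epsilon=\epsilon_2$, holds outside an event of probability $\Lambda^{-D-1}$. Since $1/\eta\ge N^{\epsilon_2}$, we can choose $R$ indices $j$ with $|f(x_j)|\ge\eta^{4q}$.

Let $\Sigma$ be a diagonal matrix of independent uniform signs, and let $I_1,I_2$ be the sets of its positive and negative entries. The block $G_{I_1I_2}$, extended by zeros, is $\frac14(I+\Sigma)G(I-\Sigma)$. Averaging over the signs gives
\[
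 \E_\Sigma|u_j^*\Sigma u_l|^2\le\|u_j\|_\infty^2\le N^{-9/10}.
\]
Expand $G$ in its eigenbasis and use \eqref{eq:f-upper}. For all $j,l$ we obtain
\[
 \E_\Sigma\bigl|u_j^*\{(I+\Sigma)G(I-\Sigma)-G\}u_l\bigr|
 \le2N^{-9/20}\|G\|+N^{-9/10}\tr|G|
 \le3\eta^{-2q}N^{-9/20}.
\]
Here $\eta^{-6q}\le N^{1/4}$, so the right side is $o(\eta^{4q})$. For some choice of signs, the compressions of $(I+\Sigma)G(I-\Sigma)$ and $G$ to the $R$ chosen eigenvectors differ in norm by at most $\eta^{4q}/2$. The $R$th singular value of $G_{I_1I_2}$ is then at least $\eta^{4q}/8\ge\delta$.

\smallskip
\emph{Case 2: $N\le\Lambda^{\epsilon_1/4}=\eta^{-1/4}$.}
By the moment bounds, all entries of $M'$ have modulus at most $N\eta^{-1/2}$ outside an event of probability $\Lambda^{-D-1}$. We may thus assume $\|M'\|\le1/\eta$, so that \eqref{eq:f-spread} concerns the whole spectrum.

Let $r\le R$ be the largest integer for which there are disjoint sets $I_1,I_2$ of size $r$ with $|\det G_{I_1I_2}|\ge\delta^r$. If $r=R$, we are done. Otherwise, for distinct $i,j\notin I_1\cup I_2$, maximality gives
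\[
 |G_{ij}-G_{iI_2}G_{I_1I_2}^{-1}G_{I_1j}|
 =\frac{|\det G_{I_1\cup\{i\},I_2\cup\{j\}}|}{|\det G_{I_1I_2}|}<\delta .
\]
The rows and columns in $I_1\cup I_2$ account for rank at most $4r$. Taking self-adjoint parts, we obtain
\begin{equation}\label{eq:decomposition}
 G=\operatorname{diag}(d_i)+G_1+G_2,\qquad d_i\in\R,\quad
 \operatorname{rank}G_1\le10R,\quad\|G_2\|\le N\delta,
\end{equation}
with $G_1,G_2$ self-adjoint. We show that this forces an unlikely event which does not depend on $f$.

Let $w$ be a large fixed integer. Discard the $10R$ smallest and the $10R$ largest of the $d_i$. Among the remaining ones, let $V_1$ index the $w$ smallest and $V_2$ the $w$ largest. By Weyl's inequalities, the $l$th smallest $d_i$ lies, up to an error $N\delta=o(\eta^{4q})$, between the ordered eigenvalues of $G$ with indices $l-10R$ and $l+10R$. If $N-k>40R+2w+2qn$, then \eqref{eq:f-upper} and \eqref{eq:f-spread} give
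\begin{equation}\label{eq:d-separated}
 |d_i|,|d_j|\le2\eta^{-2q},\qquad d_j-d_i\ge\eta^{4q},\qquad i\in V_1,\ j\in V_2 .
\end{equation}
Now $G$ commutes with $M'$. Taking the commutator in \eqref{eq:decomposition} shows that the $w\times w$ matrix
\[
 \bigl((d_i-d_j)M'_{ij}\bigr)_{i\in V_1,\,j\in V_2}
\]
is within $2N\delta/\eta$ in norm of a matrix of rank at most $20R$. The latter has norm at most $\Lambda$. It is therefore a product of a $w\times20R$ matrix and a $20R\times w$ matrix with entries of modulus at most $\Lambda$.

Round these entries, and the $2w$ numbers $d_i$, to a grid of mesh $\Lambda^{-3}$. Including the choice of $V_1$ and $V_2$, there are at most $\Lambda^{CRw}$ possible outcomes, with $C$ absolute. For each outcome, \eqref{eq:d-separated} confines each of the $w^2$ independent entries $M'_{ij}$ to a fixed set of diameter at most
\[
 CN\delta\eta^{-4q-1}\le\Lambda^{-\tau/4}.
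\]
By \eqref{eq:holder}, the probability that this happens for some outcome is at most
\[
 \Lambda^{CRw}\bigl(C\Lambda^{-h_0\tau/4}\bigr)^{w^2}.
\]
For $w$ large enough this is below $\Lambda^{-D-1}$, which completes the proof.
\end{proof}

\section{Extrapolation to zero Gaussian variance}\label{sec:removal}

We now show that an expected local statistic varies slowly when a bounded principal block is translated. The scale of variation is almost $N$ in the units \eqref{eq:unfold}. This compensates for the $O(N^2)$ terms in the matrix Laplacian.

\begin{proposition}[Smoothness in a principal block]\label{prop:block}
Fix $m,k\ge1$, $L,D>0$ and $\tau\in(0,1]$. Let $N$ be large, $\Lambda\ge N$, and $t\in[0,1]$. Regard $\cH_k$ as the matrices supported on a given principal block of size $k$. Suppose that $|F|\le1$, that $F$ is $\Lambda$-Lipschitz, and that it is supported in $\prod_{w=1}^m[c_w-\Lambda^{-1},c_w+\Lambda^{-1}]$ with $|c_w|\le L$. Then there is a smooth function $\tilde u$ on $\cH_k$ such that
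\[
 |\E\Psi_F(M_t+X)-\tilde u(X)|\le\Lambda^{-D}\quad(|X|\le1),\qquad
 \|\partial^\alpha\tilde u\|_\infty\le C_\alpha N^m\Bigl(\frac{\Lambda^\tau}N\Bigr)^{|\alpha|}.
\]
\end{proposition}
\begin{proof}
We may assume that $D$ is an integer. Put $D_1=D+m+10$, $p=2D_1$ and $q=mp$, and define $\eta$ by \eqref{eq:eta}. Write
\[
 M_t=\begin{pmatrix}A&B^*\\B&M'\end{pmatrix},\qquad A\in\cH_k,\qquad B=\gamma b .
\]
Condition on $A$ and $M'$. Assume that $M'$ satisfies the conclusions of Lemma~\ref{lem:clusters} and Proposition~\ref{prop:rank}, each with exceptional probability $\Lambda^{-D-m-1}$. The integer $R$ will be chosen in Step 3. The integer $n$ of Lemma~\ref{lem:clusters} does not depend on it.

\smallskip
\emph{Step 1: reduction to boundedly many variables.}
Call $j$ \emph{near} if $|x_j-c_w|\le\eta$ for some $w$. There are at most $mn$ near indices. Let $\Pi$ project onto the other eigenvectors. Let $\bY=\bY(A,B)$ be the vector with components
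\begin{align*}
 Y_{w,l}&=\gamma^{-2}\bigl\{B^*\Pi(M'-c_w)^{-l-1}B-\mathbf 1_{l=0}A\bigr\},
 &&1\le w\le m,\quad0\le l<p,\\
 y_j&=\gamma^{-1}u_j^*B,&&j\text{ near}.
\end{align*}
The inverses are taken on the range of $\Pi$. The real dimension of $\bY$ is at most $d_0=mpk^2+2kmn$.

With $M'$ fixed, write $\Psi(A,B)$ for the value of $\Psi_F$. We claim that, when $A,B,\tilde A,\tilde B$ have norm at most $\Lambda^3$,
\begin{equation}\label{eq:stability}
 |\Psi(A,B)-\Psi(\tilde A,\tilde B)|\le\Lambda^{m+9}\bigl(|\bY-\tilde\bY|+\Lambda^{-D_1}\bigr).
\end{equation}
First replace $\tilde B$ by $\Pi\tilde B+(I-\Pi)B$. This leaves every $\tilde Y_{w,l}$ unchanged and moves each eigenvalue by at most $\gamma|\bY-\tilde\bY|$. After this replacement, the near terms agree in the Schur complement
\[
 \mathcal S(x)=A-x-B^*(M'-x)^{-1}B
\]
and in its counterpart $\tilde{\mathcal S}(x)$. For $|x-c_w|\le2/\Lambda$, expand the other terms in powers of $x-c_w$. The remainder after $p$ terms has norm at most $2\Lambda^6\eta^{-1}(2/(\Lambda\eta))^p$. Since $\eta\ge\Lambda^{-1/40}$, it follows that, for such $x$ outside the spectrum of $M'$,
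\[
 \|\mathcal S(x)-\tilde{\mathcal S}(x)\|\le\omega:=\Lambda^7\bigl(|\bY-\tilde\bY|+\Lambda^{-D_1}\bigr).
\]

Let $\mathcal N(x)$ and $\tilde{\mathcal N}(x)$ count the eigenvalues below $x$ of the two full matrices. By additivity of inertia, $\mathcal N(x)$ is the total number of negative eigenvalues of $M'-x$ and $\mathcal S(x)$. Now $\mathcal S(x)\ge\tilde{\mathcal S}(x)-\omega$, and replacing $\tilde A$ by $\tilde A-\omega$ lowers each eigenvalue by at most $\omega$. Therefore $\mathcal N(x)\le\tilde{\mathcal N}(x+\omega)$. The same holds with the two matrices exchanged.

Suppose that $\omega<1/(2\Lambda)$. If the $i$th eigenvalue of either matrix lies within $1/\Lambda$ of some $c_w$, these inequalities show that the two $i$th eigenvalues differ by at most $\omega$. The values of $\Psi_F$ then differ by at most $CN^m\Lambda\omega$. For $\omega\ge1/(2\Lambda)$, the same bound follows from $|\Psi_F|\le N^m$. This proves \eqref{eq:stability}.

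\smallskip
\emph{Step 2: Fourier representation.}
Consider the function
\[
 \mathbf y\longmapsto\inf_{\|A'\|,\|B'\|\le\Lambda^3}
 \bigl\{\Psi(A',B')+\Lambda^{m+9}|\mathbf y-\bY(A',B')|\bigr\}.
\]
It is $\Lambda^{m+9}$-Lipschitz. By \eqref{eq:stability}, its value at $\bY(A',B')$ is within $\Lambda^{-D-1}$ of $\Psi(A',B')$. All these points have norm at most $\Lambda^{p+7}$. Truncate the values of the function to $[-N^m,N^m]$, and multiply by a standard cutoff equal to one on that ball and supported in its double. Then convolve, at scale $\Lambda^{-D_1}$, with a fixed Schwartz function of integral one whose Fourier transform is supported in the unit ball. The result is a function
\[
 \Phi(\mathbf y)=\int_{|\Theta|\le\Lambda^{D_1}}\widehat\Phi(\Theta)e^{\mathrm i\langle\Theta,\mathbf y\rangle}\dd\Theta,
 \qquad|\Phi|\le CN^m,\qquad\|\widehat\Phi\|_1\le\Lambda^{D_2},
\]
where $D_2=m+1+d_0(p+7+D_1)$. It satisfies $|\Phi(\bY(A',B'))-\Psi(A',B')|\le C\Lambda^{-D-1}$ whenever $\|A'\|,\|B'\|\le\Lambda^3$.

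Adding $X$ to $A$ subtracts $\gamma^{-2}X$ from each $Y_{w,0}$ and changes no other component. Hence
\begin{equation}\label{eq:v}
 v(X):=\E_B\Phi(\bY(A+X,B))
 =\int\widehat\Phi(\Theta)\chi(\Theta)e^{-\mathrm i\gamma^{-2}\tr\Theta_0X}\dd\Theta,
\end{equation}
where $\Theta_0=\sum_w\Theta_{w,0}$ and $\chi(\Theta)=\E_Be^{\mathrm i\langle\Theta,\bY(A,B)\rangle}$.

\smallskip
\emph{Step 3: high frequencies.}
We claim that
\begin{equation}\label{eq:chi}
 |\chi(\Theta)|\le\Lambda^{-D_2-D-1}
 \qquad\text{if }|\Theta|\le\Lambda^{D_1}\text{ and }|\Theta_0|\ge k\Lambda^\tau .
\end{equation}
Let $b_1,\ldots,b_k$ be the columns of $b$. Up to an affine function of $b$, the phase $\langle\Theta,\bY\rangle$ equals $\sum_{i,j}b_j^*f_{ij}(M')b_i$, where
\[
 f_{ij}(x)=\mathbf 1\{\min_w|x-c_w|>\eta\}\sum_{w,l}\frac{(\Theta_{w,l})_{ij}}{(x-c_w)^{l+1}}.
\]
Write the sum as $P/Q$ with $Q=\prod_w(x-c_w)^p$. The coefficient of $x^{q-1}$ in $P$ is $(\Theta_0)_{ij}$. This remains true when some of the $c_w$ coincide. For some pair $(i,j)$ we therefore have $f_{ij}\in\mathcal F$. Put $G=f_{ij}(M')$, so that $\|2G\|\le\Lambda^{D_1+p}$.

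If $i\ne j$, condition on all columns except $b_i$ and $b_j$. The only term coupling these two is $2\operatorname{Re}(b_j^*Gb_i)$. If $i=j$, then $P$ is real. Take $I_1,I_2$ from Proposition~\ref{prop:rank}, and condition on everything except the coordinates of $b_i$ in $I_1\cup I_2$. The only term coupling the two groups is $2\operatorname{Re}((b_i)_{I_1}^*G_{I_1I_2}(b_i)_{I_2})$.

In both cases Proposition~\ref{prop:rank} shows that the coupling matrix has $\pi_R\ge\Lambda^{\tau R/2}$. Passing to real coordinates repeats each singular value $\beta$ times and preserves this bound. Choose $R$ from Proposition~\ref{prop:decay} with parameters $\tau/2$, $D_1+p$ and $D_2+D+1$. This proves \eqref{eq:chi}.

\smallskip
\emph{Step 4: conclusion.}
Convolve $v$ with a dilate of a fixed Schwartz function on $\cH_k$, chosen so that its Fourier transform equals one on the ball of radius $k\Lambda^\tau/\gamma^2$. Call the result $\tilde v$. By \eqref{eq:v} and \eqref{eq:chi}, we have $|v-\tilde v|\le C\Lambda^{-D-1}$. Since $|v|\le CN^m$ and $\gamma^2\asymp N$, the function $\tilde v$ satisfies the asserted derivative bounds.

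Set $\tilde v=0$ when $M'$ is exceptional, and let $\tilde u=\E\tilde v$. The bounds $\|A\|+1\le\Lambda^3$ and $\|B\|\le\Lambda^3$ fail with probability at most $\Lambda^{-D-m-1}$. All errors together are $O(\Lambda^{-D-1})$.
\end{proof}

\begin{proposition}[Extrapolation]\label{prop:extrapolation}
Fix $m\ge1$, $L>0$ and $\tau\in(0,1]$, and put $J=\lceil(2m+2)/\tau\rceil$. For large $N$, every $\Lambda\ge N$, and $t=\Lambda^{-3\tau}$,
\[
 \biggl|\sum_{j=0}^J(-1)^j\binom Jj\E\Psi_F(M_{jt})\biggr|\le\Lambda^{-1}\|F\|_{C^1}
\]
for all $C^1$ functions $F$ supported in $[-L,L]^m$.
\end{proposition}
\begin{proof}
Assume $\|F\|_{C^1}\le1$. Mollifying $F$ at scale $\Lambda^{-m-2}$ changes $\Psi_F$ by $O(\Lambda^{-2})$. A smooth partition of unity splits the mollified function into $O(\Lambda^m)$ pieces. Up to a constant factor, each piece satisfies the hypotheses of Proposition~\ref{prop:block} with $L+1$ in place of $L$. Its $C^r$ norm is $O(\Lambda^{r(m+2)})$. From now on, $F$ denotes one piece.

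By inclusion--exclusion and Fourier inversion, $\Psi_F(X)$ is a linear combination of integrals $\int\widehat{F'}(\theta)\prod_l\tr e^{\mathrm i\theta_lX}\dd\theta$, where $F'$ is $F$ or a restriction of $F$ to a diagonal. Duhamel's formula bounds the derivatives of $\tr e^{\mathrm i\theta X}$ of order $r$ in unit directions by $N|\theta|^r$. Thus $\Psi_F$ is smooth with bounded derivatives. Those of order at most $2J+1$ are $O(\Lambda^{C_2})$, where $C_2$ depends only on $m$ and $J$.

Choose an orthonormal basis of $\cH_N$ whose elements $e$ are each supported on at most two indices. It has at most $N^2$ elements. For $\psi(t')=\E\Psi_F(M_{t'})$, the heat equation gives
\[
 \psi^{(J)}(t')=2^{-J}\sum_{e_1,\ldots,e_J}\E\,\partial_{e_1}^2\cdots\partial_{e_J}^2\Psi_F(M_{t'}).
\]
Each summand is a derivative of order $2J$ at zero of $u(X)=\E\Psi_F(M_{t'}+X)$, with $X$ in a principal block of size $k=2J$.

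Let $\tilde u$ be given by Proposition~\ref{prop:block}. On the unit ball, $u-\tilde u$ is at most $\Lambda^{-D}$ in modulus, and its derivatives of order $2J+1$ are $O(\Lambda^{C_2})$. Here we enlarge $C_2$ if necessary; it remains independent of $D$. The Landau--Kolmogorov inequality bounds the derivatives of $u-\tilde u$ of order $2J$ by $C\Lambda^{C_2-D/(2J+1)}$. For large $D$ this is at most $\Lambda^{-2J}$. Each summand is therefore $O(N^m(\Lambda^\tau/N)^{2J})$, and
\[
 |\psi^{(J)}(t')|\le CN^m\Lambda^{2\tau J},\qquad0\le t'\le1 .
\]
For large $N$ we have $Jt\le1$. The $J$th finite difference of $\psi$ with step $t$ is then at most $Ct^JN^m\Lambda^{2\tau J}\le C\Lambda^{m-\tau J}$ in modulus. Summing over the pieces gives $O(\Lambda^{-2})$.
\end{proof}

\section{Proof of the pointwise universality theorem}\label{sec:proof}

\begin{lemma}[Interpolation up to the collision set]\label{lem:interpolation}
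Fix $m,s,r,L$ and $\kappa>0$. There is $\sigma>0$ with the following property. Suppose that $\|h\|_{C^{s+1}(\cW_{L+1})}\le C_0\Lambda^\sigma$ and that
\[
 \Bigl|\int F|\Delta_m|^\beta h\Bigr|\le C_0\Lambda^{-\kappa}\|F\|_{C^r}
\]
for all smooth $F$ supported in the interior of $\cW_{L+1}$. Then $\|h\|_{C^s(\cW_L)}\le CC_0\Lambda^{-\sigma}$ for large $\Lambda$.
\end{lemma}
\begin{proof}
Put $K=m+s+r+m^2$, $\sigma=\kappa/(2K+1)$ and $\delta=\Lambda^{-2\sigma}$. Given $x\in\cW_L$, choose $x'$ within distance $C\delta$ of $x$ whose coordinates are in the same order and are at least $4\delta$ apart. Let $\varphi$ be a standard mollifier supported in the ball of radius $\delta$ about $x'$. For $|\alpha|\le s$, the function $F=|\Delta_m|^{-\beta}\partial^\alpha\varphi$ is smooth and has $C^r$ norm at most $C\delta^{-K}$. Integration by parts gives $|\int\varphi\,\partial^\alpha h|\le CC_0\Lambda^{-\kappa}\delta^{-K}$. This integral differs from $\partial^\alpha h(x)$ by at most $CC_0\delta\Lambda^\sigma$. Both bounds equal $CC_0\Lambda^{-\sigma}$.
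\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\kappa_0$ and $r_0$ from Proposition~\ref{prop:inputs}(2) for the box $[-L-1,L+1]^m$. Let $\sigma$ be given by Lemma~\ref{lem:interpolation} with $\kappa=\kappa_0$ and $r=r_0$. Let $C_1$ be the exponent in Proposition~\ref{prop:gaussian} for $s+1$ derivatives. Put $\tau=\sigma/(3C_1+1)$, and take $J$ from Proposition~\ref{prop:extrapolation}.

For $t>0$, write $|\Delta_m|^\beta g[M_t]$ for the $m$-point function of $M_t$. For $\Lambda\ge N$, define
\[
 g_{N,\Lambda}=\sum_{j=1}^J(-1)^{j-1}\binom Jj\,g[M_{jt}],\qquad t=\Lambda^{-3\tau}.
\]
Proposition~\ref{prop:inputs}(1) and the trivial bound $\nu\le N+1$ give $\E\nu(M_{jt})^{C_1}\le CN^\tau$. Propositions~\ref{prop:gaussian} and~\ref{prop:extrapolation} now yield
\begin{equation}\label{eq:two-bounds}
 \|g_{N,\Lambda}\|_{C^{s+1}(\cW_{L+1})}\le C\Lambda^\sigma,\qquad
 \Bigl|\int F|\Delta_m|^\beta g_{N,\Lambda}-\E\Psi_F(M)\Bigr|\le\Lambda^{-1}\|F\|_{C^1}
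\end{equation}
for $F$ supported in $[-L-1,L+1]^m$.

First keep $N$ fixed. Lemma~\ref{lem:interpolation} and \eqref{eq:two-bounds} give
\[
 \|g_{N,2\Lambda}-g_{N,\Lambda}\|_{C^s(\cW_L)}\le C\Lambda^{-\sigma}.
\]
Along $\Lambda=2^lN$, the functions $g_{N,\Lambda}$ therefore converge in $C^s(\cW_L)$. By symmetry they also converge uniformly on $[-L,L]^m$. Their limit $g_N^{(m)}$ is symmetric and continuous, and
\begin{equation}\label{eq:finite-N}
 \|g_N^{(m)}-g_{N,N}\|_{C^s(\cW_L)}\le CN^{-\sigma}.
\end{equation}
Letting $\Lambda\to\infty$ in the second bound of \eqref{eq:two-bounds} identifies $|\Delta_m|^\beta g_N^{(m)}$ as the density of the correlation measure on $(-L,L)^m$. Since $L$ is arbitrary, closed boxes are covered as well. The assertion about $\nabla g_N^{(m)}(0)$ passes to the limit from Proposition~\ref{prop:gaussian}.

Now let $N$ vary. For $N\le N'\le2N$, equation \eqref{eq:two-bounds} and Proposition~\ref{prop:inputs}(2) show that $g_{N,N}-g_{N',N'}$ satisfies the hypotheses of Lemma~\ref{lem:interpolation} with $\Lambda=N$. Its $C^s(\cW_L)$ norm is thus $O(N^{-\sigma})$. Summing dyadically, we see that $g_{N,N}$ converges in $C^s(\cW_L)$ at rate $O(N^{-\sigma})$. Proposition~\ref{prop:inputs}(2) identifies the limit as $g_\beta^{(m)}$. Together with \eqref{eq:finite-N}, this proves \eqref{eq:main} for any $c<\sigma$. The relative estimate follows because $g_\beta^{(m)}$ is bounded below on compact sets.
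\end{proof}

\section{Examples and the regularity boundary}\label{sec:examples}

Let $\phi$ be the characteristic function of $\mu$. If $\phi\in L^p(\R)$ for some finite $p$, then a convolution power of $\mu$ has a bounded density, and \eqref{eq:condition} holds. This is the hypothesis of Gnedenko's local limit theorem for densities \cite[Chapter VII]{Petrov}. By the Hausdorff--Young inequality, it covers every density in $L^q$ with $q>1$.

Condition \eqref{eq:condition} is strictly weaker. The Cantor distribution is an affine image of the law of $\sum_{j\ge1}\pm3^{-j}$ with independent uniform signs. The characteristic function $\phi(u)=\prod_{j\ge1}\cos(u/3^j)$ of this sum does not tend to zero. However,
\[
 \int_0^{\pi3^l}|\phi|^n
 \le\pi3^l\int_0^1\prod_{j=0}^{l-1}|\cos(\pi3^ju)|^n\dd u
 \le\pi\Bigl(\max_u\sum_{i=0}^2\Bigl|\cos\frac{\pi(u+i)}3\Bigr|^n\Bigr)^l .
\]
The second inequality follows by splitting $[0,1]$ into thirds $l$ times. The maximum is at most $1+2(\sqrt3/2)^n$, which tends to one. Esseen's inequality \cite[Chapter III]{Petrov} bounds the left side of \eqref{eq:condition} by $Cr\int_0^{1/r}|\phi|^n$, so the condition holds. Theorem~\ref{thm:main} therefore applies to some matrices whose law is singular with respect to Lebesgue measure.

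Some quantitative continuity of the entries is unavoidable.

\begin{proposition}[A necessary condition]\label{prop:necessary}
Let $\beta=1$ and suppose that the diagonal variables also have law $\mu$. If, for a single $N\ge2$, the mean eigenvalue counting measure of $H_N$ has a bounded density near zero, then the distribution function of $\mu$ is H\"older continuous.
\end{proposition}
\begin{proof}
Suppose that all $N(N+1)/2$ variables lie within $r$ of a point $x$. Then $H_N$ is within $r\sqrt N$ in norm of a matrix of rank at most one, so it has an eigenvalue in $[-r\sqrt N,r\sqrt N]$. Hence $\mu([x-r,x+r])^{N(N+1)/2}\le C_Nr$ for small $r$, uniformly in $x$.
\end{proof}

There are compactly supported densities whose distribution functions are not H\"older continuous. Absolute continuity of the entries is thus neither necessary nor sufficient for locally uniform convergence of the correlation functions.

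The restriction to a chamber for $\beta=1$ is already needed for the limit. The classical GOE pair correlation \cite{Forrester} gives
\[
 \frac{g_1^{(2)}(0,x)}{C_1^{(2)}}=1-\frac{x^2}{40}+\frac{|x|^3}{180\pi}+O(x^4),
\]
which is not $C^3$ across $x=0$. Corollary~\ref{cor:fusion} shows that one-sided coefficients of this kind are universal too.

\section{Further questions}

Condition \eqref{eq:condition} implies the H\"older continuity in Proposition~\ref{prop:necessary}. We do not know whether H\"older continuity alone suffices for Theorem~\ref{thm:main}. If the convolution powers concentrate near arithmetic progressions on many scales, large singular values need not force a bilinear phase to oscillate. An extension of our argument would have to use arithmetic information about the matrices $f(M')$.

The exponent $c$ and the threshold $N_0$ depend on $m$ and $s$, and we have not tried to optimize them. In \eqref{eq:fourth}, the limiting quartic term exceeds the error only when $\varepsilon\gg N^{-c/2}$. On smaller scales one must keep the exact coefficients $c_{2,N}$ and $c_{3,N}$. Their leading finite-size corrections, and the dependence of those corrections on the cumulants of $\mu$, remain to be determined.

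\end{document}
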